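\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\capa}{\operatorname{cap}}
\numberwithin{equation}{section}

\title[Closed-form estimators of Kronecker covariance matrices]{Closed-Form Maximum Likelihood Estimators of Kronecker Covariance Matrices with Any Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood estimates of a Kronecker covariance matrix are usually found by iteration, although rational formulas are known for matrix data of certain special dimensions. In this article we determine when a closed form exists, for arrays of any order and every sample size $n\ge2$ at which the estimator is almost surely unique. The estimator is rational exactly when castling transforms reduce the model to one with an unstructured covariance matrix. It can be expressed by radicals in just two further situations: when the model reduces to $2\times2$ matrices, and when it reduces to a sample of three $3\times2$ matrices. In all remaining cases we construct families of data sets that rule out a formula in radicals.

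\smallskip
\noindent\textit{Keywords:} Castling transform; Galois group; Kronecker covariance; maximum likelihood estimation; tensor normal model.
\end{abstract}

\section{Introduction}

\subsection{Tensor normal distributions and Kronecker covariance matrices}

Measurements with several indices, such as site, time and variable, form an array $Y\in\R^{m_1}\otimes\dots\otimes\R^{m_d}$. We call $\mathbf m=(m_1,\dots,m_d)$ the \emph{format} of the array and put $M=m_1\cdots m_d$. Because $M$ is large even for moderate $m_j$, it is common to assume that the covariance matrix has one factor for each mode. This leads to the tensor normal model \cite{Hof11},
\[
Y\sim\mathcal N(0,K^{-1}),\qquad K=K_1\otimes\dots\otimes K_d,\qquad K_j\in\PD(m_j),
\]
where $\PD(m)$ denotes the positive definite $m\times m$ matrices. The case $d=2$ is the matrix normal model, and for $d=1$ the covariance matrix is unstructured.

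\subsection{Maximum likelihood estimation}

Given independent observations $Y_1,\dots,Y_n$, we write $\hat K$ for the maximum likelihood estimator (MLE) of $K$. The sample sizes for which $\hat K$ exists and is unique were studied in \cite{DKH21,DM21} for matrices and determined in \cite{DMW22} for all orders. In practice $\hat K$ is computed by the iterative flip-flop algorithm \cite{Dut99}. Drton, Grosdos and McCormack found that iteration is sometimes unnecessary.

\begin{theorem}[\cite{DGM24}, using \cite{DKH21} in the second case]\label{thm:known}
Let $d=2$. The MLE is a rational function of generic data if $m_1+1=nm_2$ and $n\ge m_2$, or if $m_1=m_2+1$ and $n=2$.
\end{theorem}

They asked whether there are other rational cases. We study this question for every $d$, and we also allow formulas that involve roots.

\begin{definition}[Radical function]\label{def:radical}
A function $f$ on a subset of $\R^N$ or $\C^N$ is \emph{radical} if $P(y,f(y))=0$ for all $y$ in its domain, where $P\in\C[y][z]$ is a nonzero polynomial with solvable Galois group over $\C(y)$. The MLE is \emph{radical}, respectively \emph{rational}, if each of its entries is a radical, respectively rational, function of the data outside a null set.
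\end{definition}

This covers every formula built from complex constants, arithmetic operations, roots and finitely many case distinctions. Our answer is stated in terms of the castling transforms of \cite{SK77}, which were applied to tensor normal models in \cite{DMW22}.

\begin{definition}[Reduced format]
Fix $n$ and let $R_j=nM/m_j$. If $m_j<R_j$, replacing $m_j$ by $R_j-m_j$ is a \emph{castling transform}. The \emph{reduced format} is obtained by repeating the following steps until nothing changes: delete all entries equal to one, sort the rest in decreasing order, and replace $m_1$ by $R_1-m_1$ if $R_1/2<m_1<R_1$.
\end{definition}

Our main result, which is proved in Section~\ref{sec:proof}, is the following classification.

\begin{theorem}\label{thm:main}
Let $n\ge2$, and suppose that the MLE for the format $\mathbf m$ exists uniquely with probability one. Let $\mathbf r$ be the reduced format.
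\begin{enumerate}
\item[(i)] The MLE is rational if and only if $\mathbf r$ has at most one entry.
\item[(ii)] The MLE is radical if and only if $\mathbf r$ has at most one entry, or $\mathbf r=(2,2)$, or $\mathbf r=(3,2)$ and $n=3$.
\end{enumerate}
\end{theorem}

For matrices the classification can be read off from a linear recurrence.

\begin{corollary}\label{cor:matrix}
Let $d=2$, $m_1\ge m_2$ and $n\ge2$. The MLE is almost surely unique and radical if and only if $m_2,m_1$ are consecutive terms of a sequence $a_{k+1}=na_k-a_{k-1}$ whose first two terms are
\[
\text{\rm(a) } 1,m\ \text{ with }1\le m\le n;\qquad
\text{\rm(b) } 2,2\ \text{ with }n\ge3;\qquad
\text{\rm(c) } 2,3\ \text{ with }n=3.
\]
It is rational exactly in case {\rm(a)}.
\end{corollary}

Theorem~\ref{thm:known} corresponds to the terms $m,\,nm-1$ in case (a) and to the sequence $1,2,3,\dots$ for $n=2$.

\begin{example}
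For $n=3$ the MLE is rational in format $(13,5)$. It is radical but not rational in the formats $(10,4)$, $(18,7)$ and $(17,3,2)$, and it is not radical in the formats $(3,3)$ and $(4,3)$. For $n=2$ it is rational in format $(11,3,2)$. In format $(2,2,2)$ it is not radical for any $n\ge2$.
\end{example}

The closest earlier result in the negative direction is \cite[Proposition 4.4]{DGM24}, which gives particular data sets whose likelihood equations have several complex solutions. Such examples do not decide whether a formula exists. Galois theory has been applied to other likelihood problems, for instance in \cite{OO21,Duf25}. Our constructions rely on diagonal scaling, whose exact solutions were studied in \cite{Nat19,RW24}. The dense matrices considered there do not suffice for us, because a small sample can only encode a sparse scaling problem.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:symbolic} derives the formulas in radicals. Section~\ref{sec:unsolvable} shows that there are no others. None of the proofs requires computer calculation.

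\section{Preliminaries}\label{sec:prelim}

In this section we replace the MLE by a single continuous function of the data, show that castling does not affect the existence of a formula, and record two lemmas from Galois theory.

\subsection{The likelihood and the capacity}

We begin with the known criterion for uniqueness.

\begin{proposition}[Theorems 1.1, 1.4 and 1.5 in \cite{DMW22}]\label{prop:DMW}
Let $n\ge2$. The MLE exists uniquely with probability one if and only if the reduced format $(m_1,\dots,m_d)$ is empty, or has $d=1$ and $m_1\le n$, or satisfies
\begin{equation}\label{eq:reduced}
d\ge2,\qquad 2m_1\le nm_2\cdots m_d,\qquad (d,n)\ne(2,2).
\end{equation}
\end{proposition}

Up to constants, the log-likelihood is $n\log\det K-\sum_iY_i^\top KY_i$. Writing $Y=(Y_1,\dots,Y_n)$ from now on, we define the \emph{capacity}
\[
\capa(Y)=\inf\Big\{\sum_{i=1}^nY_i^\top(K_1\otimes\dots\otimes K_d)Y_i \;:\; K_j\in\PD(m_j),\ \det K_j=1\Big\}.
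\]
Optimizing over the scale of $K$ shows that an MLE is $nM/\capa(Y)$ times a minimizer. In particular,
\begin{equation}\label{eq:capdet}
\capa(Y)=nM(\det\hat K)^{-1/M}.
\end{equation}

Let $Y_{(j)}$ be the $m_j\times R_j$ flattening of the sample along mode $j$. Call $Y$ \emph{balanced} if $Y_{(j)}Y_{(j)}^\top$ is a multiple of the identity for each $j\le d$. By the Kempf--Ness theorem \cite{KN79}, a balanced sample has a closed orbit under $\prod_j\mathrm{SL}_{m_j}(\C)$ and has minimal norm in this orbit; see \cite{AKRS21} for the statistical interpretation. Thus $\capa(Y)=\|Y\|^2$ for balanced $Y$. The next lemma is a standard consequence.

\begin{lemma}\label{lem:cont}
The capacity is continuous. If the MLE is radical, then the capacity is radical on all of $\R^{nM}$.
\end{lemma}

\begin{proof}
Let $Z(Y)$ be a point of minimal norm in the closure of the orbit of $Y$ under $\prod_j\mathrm{SL}_{m_j}(\R)$. It is balanced, it satisfies $\|Z(Y)\|^2=\capa(Y)\le\|Y\|^2$, and all invariant polynomials agree at $Y$ and $Z(Y)$. If $Y^{(k)}\to Y$, the points $Z(Y^{(k)})$ are bounded. Each accumulation point is balanced and has the same invariants as $Z(Y)$. Invariants separate closed complex orbits, so it lies in the orbit of $Z(Y)$ and has the same norm. This proves continuity. The polynomial identity that \eqref{eq:capdet} provides almost everywhere therefore holds everywhere.
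\end{proof}

\subsection{Group action and castling}

For a suitable order of the columns of $Y_{(1)}$, we have $\sum_iY_i^\top KY_i=\tr(K_1Y_{(1)}BY_{(1)}^\top)$ with $B=I_n\otimes K_2\otimes\dots\otimes K_d$. If $Y_{(1)}$ has full row rank, the minimum over $K_1$ with $\det K_1=1$ is
\begin{equation}\label{eq:profile}
m_1\det(Y_{(1)}BY_{(1)}^\top)^{1/m_1},\qquad\text{attained at } K_1\propto(Y_{(1)}BY_{(1)}^\top)^{-1}.
\end{equation}
The following argument uses the determinant identity of \cite[Lemma 3.1]{DGM24}.

\begin{lemma}\label{lem:castling}
Castling preserves almost sure unique existence of the MLE. In that case it also preserves whether the MLE is rational and whether it is radical.
\end{lemma}

\begin{proof}
We may castle the first mode. Normalize $\hat K_2,\dots,\hat K_d$ to have upper left entry one. They are rational functions of $\hat K$. Conversely, by \eqref{eq:profile} and the formula for the scale, $\hat K$ is a rational function of these factors and the data. So it suffices to consider $\hat K_2,\dots,\hat K_d$.

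For generic data write $Y_{(1)}=Y_*[I\,|\,C]$ with $Y_*$ invertible. By \eqref{eq:profile} the optimal factors depend only on $C$. Generic data in the castled format have the form $Y'_*[C^\top|-I]$, and again only $C$ matters. The matrix $T=\left(\begin{smallmatrix}I&C\\0&-I\end{smallmatrix}\right)$ is its own inverse. Jacobi's identity for complementary minors of $TBT^\top$ and its inverse gives
\[
\det\big([I\,|\,C]\,B\,[I\,|\,C]^\top\big)=\det(B)\,\det\big([C^\top|-I]\,B^{-1}\,[C^\top|-I]^\top\big).
\]
Hence, as functions of $C$, the optimal factors of the two problems are inverse to each other up to scale.
\end{proof}

\subsection{Radical functions}

Sums, products, quotients and roots of radical functions are radical. So are the derivatives of an analytic radical function $f$ on a connected open set, since they lie in $\C(y,f)$. We will also need to restrict $f$ to special data, where its defining polynomial may vanish identically.

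\begin{lemma}\label{lem:special}
Let $f$ be continuous and radical on an open set $\mathcal U$. Let $t\mapsto y(t)\in\mathcal U$ be an analytic map with radical coordinates, defined on a connected open set. Then $f(y(t))$ is radical. If $f$ is almost everywhere rational and $y$ is polynomial, then $f(y(t))$ is almost everywhere rational.
\end{lemma}

\begin{proof}
Take $P$ as in Definition~\ref{def:radical}, without repeated factors. The field $L=\C(t,y(t))$ lies in a solvable Galois extension of $\C(t)$. Choose a constant vector $v$ such that the leading coefficient and the discriminant of $P$ do not vanish identically at $y(t)+\epsilon v$. The Galois group of $P(y(t)+\epsilon v,z)$ over $L(\epsilon)$ is then a subgroup of that of $P$. Write
\[
P(y(t)+\epsilon v,z)=\epsilon^r\big(P_0(z)+O(\epsilon)\big),\qquad 0\ne P_0\in L[z].
\]
Extend the place $\epsilon=0$ to the splitting field. The residue field is Galois over $L$, and its group is a quotient of the decomposition group, hence solvable. By Gauss's lemma $P_0$ splits in the residue field. Continuity of $f$ gives $P_0(f(y(t)))=0$. Taking the norm of $P_0$ down to $\C(t)$ and clearing denominators proves the first claim. For the second, $P$ can be chosen linear in $z$, and $L=\C(t)$.
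\end{proof}

\begin{lemma}\label{lem:galois}
\begin{enumerate}
\item[(a)] Let $h\in\C(s)$ have degree five. Suppose that $h$ has a zero or pole of order three, or exactly four distinct poles. If $s(t)$ is a local inverse of $t=h(s)$, then no nonconstant rational function of $s(t)$ of degree at most four is radical.
\item[(b)] Let $u_0,\dots,u_r\in\C[s]$ have no common zero and maximal degree $D$, and suppose that their ratios generate $\C(s)$. Then $u_0+E_1u_1+\dots+E_ru_r$ has Galois group $S_D$ over $\C(E_1,\dots,E_r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the monodromy group is transitive and contains an element of order three or a transposition. A solvable transitive subgroup of $S_5$ lies in an affine group of order $20$, which contains neither. So $s(t)$ is not radical. It can be recovered by radicals from any nonconstant rational function of degree at most four, so such a function is not radical either.

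Part (b) is the uniform position theorem, which says that the generic hyperplane section of an irreducible complex projective curve has full symmetric monodromy \cite[Chapter III, \S1]{ACGH85}. It is applied to the curve $(u_0:\dots:u_r)$, which has degree $D$.
\end{proof}

\section{Symbolic solutions for the Kronecker MLE}\label{sec:symbolic}

If the reduced format has at most one entry, then Lemma~\ref{lem:castling} leads to the inverse of a sample covariance matrix, and the MLE is rational. This section treats the two other cases of Theorem~\ref{thm:main}(ii).

For the format $(m,2)$ we regard each $Y_i$ as an $m\times2$ matrix and write $K=\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$ for the second factor. Put
\[
F(K)=\det\Big(\sum_iY_iKY_i^\top\Big),\qquad Q(K)=\det K.
\]
By \eqref{eq:profile}, $\hat K_2$ minimizes $F/Q^{m/2}$, and the minimum is $(\capa(Y)/m)^m$. Let $X_l$ be the $m\times n$ matrix whose $i$th column is the $l$th column of $Y_i$, for $l=1,2$.

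The first formula is a real version of the Lorentz normal form for two qubits \cite{VDD01}.

\begin{proposition}\label{prop:22}
For the format $(2,2)$ and $n\ge3$, the MLE is radical.
\end{proposition}

\begin{proof}
Both $F$ and $Q$ are quadratic forms in $(a,b,c)$, and $Q$ is nondegenerate. If $\lambda$ is the minimum of $F/Q$, then $\hat K_2$ lies in the kernel of $F-\lambda Q$. So $\lambda$ is a root of the cubic $\det(F-\lambda Q)$. Every positive definite matrix in the kernel is a minimizer, so by uniqueness the kernel is a line. It is spanned by a column of the adjugate of $F-\lambda Q$.
\end{proof}

\begin{proposition}\label{prop:32}
For the format $(3,2)$ and $n=3$, the MLE is radical.
\end{proposition}

\begin{proof}
Multiplying the data on the left by an invertible complex matrix only rescales $F$. For generic data we use this freedom to diagonalize $X_2X_1^{-1}$, which requires solving a cubic. The $j$th row of $Y_i$ then equals $w_{ji}v_j^\top$, for some $v_j\in\C^2$ and $w_j\in\C^3$. After rescaling we may assume $v_1+v_2+v_3=0$ and $w_j^\top w_j=1$. Let $G=(w_j^\top w_k)$. For $\{j,k,l\}=\{1,2,3\}$ put
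\[
y_j=-v_k^\top Kv_l,\qquad \alpha_j=1-G_{kl}^2,\qquad \alpha_4=\det G.
\]
The $y_j$ are linear coordinates for $K$, and $v_j^\top Kv_j=y_k+y_l$. Expanding $\det(G_{jk}\,v_j^\top Kv_k)$ shows that, up to constant factors,
\[
Q=y_1y_2+y_1y_3+y_2y_3,\qquad F=Q\sum_{j=1}^3\alpha_jy_j-\alpha_4y_1y_2y_3.
\]
For generic data we have
\begin{equation}\label{eq:generic}
2\alpha_j\ne\alpha_1+\alpha_2+\alpha_3+\alpha_4\qquad(j=1,\dots,4),
\end{equation}
because this holds when $G=I$.

The MLE satisfies $2Q\nabla F=3F\nabla Q$ and $FQ\ne0$. If $y_1=0$, two of these equations give $\alpha_2y_2=\alpha_3y_3$, and the third then gives $\alpha_1=\alpha_2+\alpha_3+\alpha_4$. This contradicts \eqref{eq:generic}, so by symmetry all $y_j$ are nonzero. In the coordinates $z_j=y_ky_l/Q$, which sum to one,
\[
F^2/Q^3=z_1z_2z_3H^2,\qquad H=\sum_{j=1}^3\alpha_j/z_j-\alpha_4.
\]
With a Lagrange multiplier $\lambda$, the critical equations are $1-2\alpha_j/(z_jH)=\lambda z_j$. Their sum is $1-\lambda=2\alpha_4/H$. If $\lambda=0$, then $z_j=\alpha_j/\alpha_4$, which again contradicts \eqref{eq:generic}. Setting $p_j=\lambda z_j$ for $j\le3$, $p_4=1-\lambda$ and $\tau=2\lambda/H\ne0$, we obtain
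\[
p_j(1-p_j)=\alpha_j\tau\quad(j=1,\dots,4),\qquad p_1+p_2+p_3+p_4=1.
\]
Thus $1-2p_j=\pm\sqrt{1-4\alpha_j\tau}$, and $\tau$ is a root of
\[
N(\tau)=\prod_{\epsilon\in\{\pm1\}^4}\Big(2-\sum_{j=1}^4\epsilon_j\sqrt{1-4\alpha_j\tau}\Big).
\]
This is a polynomial in $\tau$ of degree at most eight. Exactly four factors vanish at $\tau=0$, namely those with one minus sign, and by \eqref{eq:generic} each vanishes to first order. So $N(\tau)/\tau^4$ is a nonzero polynomial of degree at most four. Finally, $(y_1:y_2:y_3)=(p_1^{-1}:p_2^{-1}:p_3^{-1})$.
\end{proof}

The proof gives the following procedure for three $3\times2$ matrices.
\begin{itemize}
\item Diagonalize $X_2X_1^{-1}$ and compute the vectors $v_j$ and the numbers $\alpha_j$.
\item Solve the quartic $N(\tau)/\tau^4=0$.
\item For each root find $p_1,\dots,p_4$, and determine $K$ from $y_j=1/p_j$.
\item Among the candidates that are proportional to a positive definite matrix, take the one that minimizes $F^2/Q^3$. Then compute $\hat K_1$ from \eqref{eq:profile}.
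\end{itemize}

\section{Likelihood equations that are not solvable by radicals}\label{sec:unsolvable}

We now show that all other reduced formats satisfying \eqref{eq:reduced} have a capacity that is not radical. Apart from the formats $(3,2)$ and $(4,2)$, we use sparse data whose likelihood is maximized by a diagonal matrix.

\subsection{Diagonal scaling}

A \emph{table} is a nonnegative array $c=(c_\omega)$ of some format $(m_1,\dots,m_r)$ with $r\ge2$. It is \emph{uniform} if, in each mode, all slices have the same sum. A \emph{rescaling} multiplies every slice by a positive factor. We define $\capa(c)$ as the infimum of the total sum over all rescalings whose factors have product one in each mode. By convexity in the logarithms of the factors, the infimum is attained exactly at the uniform rescalings of this kind. If $c$ has a uniform rescaling $x$, and both vary analytically with a positive entry $c_\omega$, then differentiating at the minimum gives
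\begin{equation}\label{eq:envelope}
c_\omega\,\frac{\partial\log\capa(c)}{\partial c_\omega}=\frac{x_\omega}{\sum_{\omega'}x_{\omega'}}.
\end{equation}

Two cells are \emph{collinear} if they differ in exactly one coordinate. A table is \emph{$n$-colorable} if its support can be colored with $n$ colors so that collinear cells get different colors. By K\"onig's edge coloring theorem, a matrix is $n$-colorable if each row and column has at most $n$ nonzero entries.

\begin{definition}
An \emph{$n$-obstruction} is a family of $n$-colorable tables $c(t)$ with fixed support, indexed by a connected open set, such that the entries are polynomials in $t$, each $c(t)$ has a uniform rescaling with factors analytic in $t$, and $\capa(c(t))$ is not radical.
\end{definition}

The next lemma turns colors into observations. It uses the familiar device of supports without collinear cells \cite{Fra02}, together with a variant of the Bell basis.

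\begin{lemma}\label{lem:data}
Let $n\ge2$ and $k\ge0$. If there is a $2^kn$-obstruction of format $\mathbf m$, then the MLE for $n$ observations is not radical in the format obtained by appending $k$ entries $2$ to $\mathbf m$.
\end{lemma}

\begin{proof}
We first construct an orthonormal basis of $(\R^2)^{\otimes k}\otimes\R^n$ whose elements are balanced in the $k$ binary modes. For $k=0$ take the standard basis. Given such a basis $(g_i)$, indexed cyclically, the vectors $(e_1\otimes g_i\pm e_2\otimes g_{i+1})/\sqrt2$ form one with an additional binary mode.

Let $\chi$ be a coloring of $c$ by the indices of this basis, and define the sample
\[
Y(c)=\sum_\omega\sqrt{c_\omega}\;e_\omega\otimes g_{\chi(\omega)}.
\]
If $x$ is a uniform rescaling of $c$, then $Y(x)$ is balanced. Indeed, in a mode of the table, the off-diagonal entries of $Y_{(j)}Y_{(j)}^\top$ vanish because collinear cells have different colors, and the diagonal entries are the slice sums. In an appended mode this matrix is $\frac12\sum_\omega x_\omega I_2$. Rescaling $c$ acts on $Y(c)$ by diagonal matrices, so
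\begin{equation}\label{eq:samecap}
\capa(Y(c))=\capa(c).
\end{equation}
Lemmas~\ref{lem:cont} and~\ref{lem:special} complete the proof.
\end{proof}

A new mode of size $p\le m_1$ can be added by the north-west corner rule. For $1\le a\le m_1$ and $1\le b\le p$, let $\nu_{ab}$ be the length of
\[
[a-1,a]\cap[(b-1)m_1/p,\;bm_1/p].
\]
We call $W_b=\{a:\nu_{ab}>0\}$ the $b$th \emph{window}. Each $a$ lies in one window or in two consecutive ones, and two consecutive windows share at most one element.

\begin{lemma}\label{lem:addmode}
Let $c(t)$ be an obstruction with any number of colors, let $n\ge2$ and $p\le m_1$, and put $c'_{\omega,b}=c_\omega\nu_{\omega_1b}$. Then $c'(t)$ is an $n$-obstruction in each of the following cases:
\begin{enumerate}
\item[(i)] $c$ is $n$-colorable;
\item[(ii)] $c$ is a matrix with at most two nonzero entries per row, and the rows of each window contain at most $n$ nonzero entries of any one column.
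\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\nu$ has row sums one and equal column sums. So the factors that make $c$ uniform also make $c'$ uniform, and $\capa(c')=\capa(c)$. It remains to color $c'$. In case (i), use the color $\chi(\omega)+b$ modulo $n$.

In case (ii), color the submatrix of each window by K\"onig's theorem. Then proceed through the windows in order. If $W_b$ and $W_{b+1}$ share a row, permute the colors of $W_{b+1}$ so that each entry of that row has its color from $W_b$ increased by one modulo $n$.
\end{proof}

\subsection{Construction of obstructions}

We start with some special formats.

\begin{lemma}\label{lem:small}
There exist
\begin{enumerate}
\item[(a)] an $m$-obstruction of format $(m,2)$ for $m\ge5$;
\item[(b)] a $3$-obstruction of format $(m,m)$ for $m\ge3$, and a $2$-obstruction of format $(m,m,m)$ for $m\ge2$;
\item[(c)] a $2$-obstruction of format $(m,2,2)$ for $m\in\{3,4\}$.
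\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the rows $(t_a,1)$ with $t_a>0$. A uniform rescaling has rows $(t_a,s)/(t_a+s)$, where $s$ is the positive solution of
\begin{equation}\label{eq:twocol}
\sum_{a=1}^m\frac{t_a}{t_a+s}=\frac m2.
\end{equation}
By \eqref{eq:envelope} it suffices to show that $s$ is not radical. In terms of the elementary symmetric functions $E_k$ of $t$, the equation is $\sum_{k=0}^m(2k-m)E_ks^{m-k}=0$. Lemma~\ref{lem:galois}(b) gives the Galois group $S_m$ over $\C(E_1,\dots,E_m)$. Over the Galois extension $\C(t)$ the group is a normal subgroup of $S_m$. It is not trivial, because \eqref{eq:twocol} expresses $t_1$ as a rational function of $s$ of degree at least $m-2$. Hence it contains $A_m$, which is transitive and not solvable.

(b) For $t>0$ consider the $3\times3$ table and the $2\times2\times2$ table
\[
\begin{pmatrix}1&2&1\\t&4t&1\\1&1&0\end{pmatrix},\qquad
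\left(\begin{array}{cc|cc}1&1&2&1\\t&1&4t&1\end{array}\right).
\]
The first is $3$-colorable, and the second is $2$-colorable by parity. Put
\[
\Psi(t)=\min_{s>0}\sqrt{1+1/s}\,\Big(\sqrt{s+2}+\sqrt{t(s+4)}\Big).
\]
For the first table take column factors proportional to $(s,1,z)$. Minimizing over the row factors and using $\min_z(z+\lambda)(z+\mu)/z=(\sqrt\lambda+\sqrt\mu)^2$ gives the capacity $3\Psi^{2/3}$. A positive $2\times2$ matrix has capacity $2(\sqrt{c_{11}c_{22}}+\sqrt{c_{12}c_{21}})$. Giving the two displayed slices of the second table the factors $s^{1/2}$ and $s^{-1/2}$ therefore yields the capacity $2\Psi$.

The minimum defining $\Psi$ is attained, and the minimizer satisfies
\[
t=\frac{(s^2-2)^2(s+4)}{(s-2)^2(s+2)^3},\qquad 4t\,\Psi'(t)^2=\frac{(s+1)(s+4)}{s}
\]
on an interval where it is analytic. By Lemma~\ref{lem:galois}(a), $\Psi$ is not radical.

For larger $m$, extend a table $c$ of side length $k$ by $m-k$ ones on the main diagonal. This creates no collinear pairs, preserves the existence of a uniform rescaling, and gives the capacity $m(\capa(c)/k)^{k/m}$.

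(c) Write each slice of the first mode as a polynomial in which the coefficient of $X^iZ^j$ is the entry in position $(i,j)\in\{0,1\}^2$. Take the first $m$ of the slices
\[
2+X+tZ,\qquad 1+XZ,\qquad Z+XZ,\qquad X.
\]
The collinear pairs in the support form a tree, so two colors suffice. Let $\kappa=5-m$. For $\sigma$ slightly less than one, the numbers
\[
p_0=(1-\sigma)(\kappa-\sigma),\quad p_1=\tfrac12\sigma(\kappa-\sigma),\quad
\delta=\tfrac12(1-\sigma)(\kappa+1-\sigma),\quad p_2=\tfrac m2-1-\delta
\]
are positive. They satisfy $p_0+p_1+p_2=1$ and $p_1+\delta+\sigma+m-3=p_2+\delta+1=m/2$. Hence the first $m$ of the slices
\[
p_0+p_1X+p_2Z,\qquad (1-\delta)+\delta XZ,\qquad (1-\sigma)Z+\sigma XZ,\qquad X
\]
form a uniform table. It is a rescaling of the original one, with $X$ multiplied by $\sigma/(1-\sigma)$ and $Z$ by $\delta(1-\sigma)/((1-\delta)\sigma)$, provided that $t=2p_2(1-\delta)\sigma/(p_0\delta(1-\sigma))$. For $m=3$ and $m=4$ this reads
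\[
t=\frac{\sigma(\sigma^2-4\sigma+1)(\sigma^2-4\sigma+2)}{(1-\sigma)^3(2-\sigma)(3-\sigma)}
\qquad\text{and}\qquad
t=\frac{\sigma^3(3-\sigma)^2}{(1-\sigma)^4(2-\sigma)},
\]
respectively. If the capacity were radical, then by \eqref{eq:envelope} so would be $p_2$, which is quadratic in $\sigma$. This contradicts Lemma~\ref{lem:galois}(a).
\end{proof}

The general construction is a cycle through all columns of a matrix, with one link doubled.

\begin{lemma}\label{lem:cycle}
For $m>q\ge3$ there is a $(\lfloor m/q\rfloor+2)$-obstruction of format $(m,q)$ with at most two nonzero entries per row.
\end{lemma}

\begin{proof}
Divide a circle of length $m$ into $m$ unit arcs, the rows, and also into $q$ arcs of length $\rho=m/q$, the columns. Rotate the second division so that the two have no endpoint in common. The lengths of the overlaps form a uniform table $x^0$. Exactly $q$ rows meet two columns, and we call them \emph{links}. The other $m-q$ rows are \emph{single}. Each column contains $\lfloor\rho\rfloor-1$ or $\lceil\rho\rceil-1$ single rows, with average $\rho-1$.

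Number the columns cyclically, reversing the orientation if necessary, so that column $q$ has the largest number of single rows and column $1$ the smallest. Let link $u$ have the entries $\phi_u$ and $1-\phi_u$ in columns $u$ and $u+1$, with indices modulo $q$. Enlarge the support by giving one single row of column $q$ a second entry in column $1$. Every column now has at most $\lfloor\rho\rfloor+2$ entries, which gives the required coloring.

Two rows now join columns $q$ and $1$. Let $c(t_1,t_2)$ have the entries $(t_1,1)$ and $(t_2,1)$ in these rows, listed in the column order $q,1$, and ones on the rest of the support. To find a uniform rescaling, give link $u<q$ the entries $(\phi_u+\xi,\,1-\phi_u-\xi)$, give the two special rows the entries $(x_i,1-x_i)$, and keep the remaining rows of $x^0$. This table is uniform if $x_1+x_2$ equals $\beta:=1+\phi_q+\xi$. Put
\[
A=\prod_{u<q}(\phi_u+\xi),\qquad B=\prod_{u<q}(1-\phi_u-\xi),\qquad g=A/B.
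\]
The links $u<q$ force the ratio of the factors of columns $1$ and $q$ to be $g$. So the table is a rescaling of $c$ if $x_i=t_i/(t_i+g)$, and the remaining condition is
\begin{equation}\label{eq:beta}
\beta=\frac{t_1}{t_1+g}+\frac{t_2}{t_2+g}.
\end{equation}
Consider the interval around $\xi=0$ on which all factors of $A$ and $B$ are positive. There $g$ increases from $0$ to $\infty$, so the right side decreases from $2$ to $0$. The left side increases, and lies in $(0,2)$ at $\xi=0$. Hence \eqref{eq:beta} has a unique solution in this interval, and it is analytic in $t_1,t_2>0$. By \eqref{eq:envelope} it suffices to show that $\beta$ is not radical.

Regard $A$ and $B$ as polynomials in $\beta$. With $E_1=t_1+t_2$ and $E_2=t_1t_2$, equation \eqref{eq:beta} becomes $u_0+E_1u_1+E_2u_2=0$, where
\[
u_0=\beta A^2,\qquad u_1=(\beta-1)AB,\qquad u_2=(\beta-2)B^2.
\]
The zeros of $u_0$ are smaller than $1+\phi_q$ and those of $u_2$ are larger. So $u_2/u_0$ has odd degree $2q-1$, while $u_0u_2/u_1^2=\beta(\beta-2)/(\beta-1)^2$ has degree two. These two functions therefore generate $\C(\beta)$. By Lemma~\ref{lem:galois}(b), the Galois group over $\C(E_1,E_2)$ is $S_{2q-1}$. Over the quadratic extension $\C(t_1,t_2)$ it still contains $A_{2q-1}$, and $2q-1\ge5$.
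\end{proof}

The cycle may need more than $n$ colors. A third mode removes this difficulty if the rows are ordered suitably.

\begin{lemma}\label{lem:order}
Let $n\ge2$, $3\le q\le p\le m$, $q<m$ and $2m\le npq$. Then there is an $n$-obstruction of format $(m,q,p)$ whose uniform rescaling leaves the third mode unscaled.
\end{lemma}

\begin{proof}
We order the rows of the table in Lemma~\ref{lem:cycle} so that Lemma~\ref{lem:addmode}(ii) applies. For convenience the positions of the rows run from $1-\lceil q/2\rceil$ to $w+\lfloor q/2\rfloor$, where $w=m-q$.

List the columns as $\pi_1,\dots,\pi_q$, starting with those that have more single rows in $x^0$, and extend this list periodically in both directions. Since the numbers of single rows differ by at most one, these rows can be placed at the positions $1,\dots,w$ so that the row at position $i$ belongs to column $\pi_i$. We can choose the list so that $\pi_w=q$ and $\pi_{w+1}=1$. Let the row at position $w$ be the one that receives a second entry. Next, renumber the $q$ links of $x^0$ consecutively around the cycle so that the first and the last meet column $\pi_0$. Place the odd-numbered links at the positions $\le0$, with the first link at $0$, and the even-numbered links at the positions $>w$.

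Fix a column $u$. Call one of its nonzero entries \emph{inner} if its position lies in $[1,w]$, or if $u=\pi_0$ and its position is $0$. Call the other nonzero entries \emph{outer}. Successive inner entries are $q$ positions apart, except that the last two may be $q-1$ apart. There is at most one outer entry on each side.

Let $\rho=m/p$. The \emph{diameter} of a window, meaning the distance between its first and last row, is at most
\[
\lceil\rho\rceil\le\lceil nq/2\rceil\le(n-1)q.
\]
For the first and the last window it is $\lceil\rho\rceil-1$. Suppose that a window contains $n+1$ successive nonzero entries of column $u$. There are three cases.

If none of them is outer, the diameter is at least $nq-1>(n-1)q$, which is impossible.

If exactly one is outer, the diameter is at least $(n-1)q$. Then $\lceil\rho\rceil=(n-1)q$, and the window is neither the first nor the last. As $\rho>q-1$, such a window avoids the first $q-1$ and the last $q-1$ rows. But these rows contain all outer entries, since $\lceil q/2\rceil\le q-1$.

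If two are outer, the diameter is at least $w+1$. Since $\lceil\rho\rceil\le\lceil m/q\rceil=1+\lceil w/q\rceil$, this forces $w=1$. Then $p\in\{m-1,m\}$, and every window has at most two rows, which is fewer than $n+1$.
\end{proof}

\subsection{Two remaining formats}

Diagonal scaling in the formats $(3,2)$ and $(4,2)$ leads to equations of degree at most four, so other data are needed. We return to the notation of Section~\ref{sec:symbolic}.

\begin{proposition}\label{prop:sporadic}
For the formats $(3,2)$ and $(4,2)$ and $n\ge4$, the MLE is not radical.
\end{proposition}

\begin{proof}
Setting observations to zero and using Lemmas~\ref{lem:cont} and~\ref{lem:special}, it suffices to show that the capacity is not radical for $n=4$.

For the format $(3,2)$ and $0<\tau<1$, take the data
\[
\begin{pmatrix}1&0\\0&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}0&0\\0&1\\\sqrt2&0\end{pmatrix},\quad
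\begin{pmatrix}0&0\\0&0\\1&-\tau\end{pmatrix},\quad
\begin{pmatrix}0&0\\0&0\\0&\sqrt{1-\tau^2}\end{pmatrix}.
\]
Then $F=ac(a+c-2\tau b)+Q(2a+c)$. Put $Q=1$, $u=b^2$ and $p(u)=(u+1)(u+2)(u+3)$. Minimizing over $a$ and $c$ subject to $ac=1+u$ gives
\[
(\capa(Y)/3)^3=\min_b\Big(2\sqrt{p(u)}-2\tau b(1+u)\Big).
\]
The minimum is attained, and the minimizer satisfies
\[
\tau^2=\frac{u\,p'(u)^2}{p(u)(1+3u)^2}.
\]
This function of $u$ has degree five and exactly four distinct poles. On an interval where the minimizer is analytic, the squared derivative of the minimum with respect to $\tau$ is $4u(1+u)^2$. Lemmas~\ref{lem:special} and~\ref{lem:galois}(a) show that the capacity is not radical.

For the format $(4,2)$ put $\Phi=F/Q^2$, and suppose that $P(Y,\min\Phi)=0$ for a polynomial $P$ as in Definition~\ref{def:radical}. We first extend this identity to complex critical points. For complex $z\ne w$, let
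\[
K=\begin{pmatrix}1&(z+w)/2\\(z+w)/2&zw\end{pmatrix},\qquad U=X_1+zX_2,\qquad V=X_1+wX_2.
\]
Then $\sum_iY_iKY_i^\top=\frac12(UV^\top+VU^\top)$. Let $\mathcal X$ be the variety of complex triples $(Y,z,w)$ for which $z\ne w$, $\det U\ne0$, $F(K)\neq0$ and $K$ is a critical point of $\Phi$.

Write $U^{-1}V=H^{-1}+S$ with $H$ symmetric and $S$ skew-symmetric, so that $\sum_iY_iKY_i^\top=UH^{-1}U^\top$. The differential of $Q$ at $K$ vanishes on $(1,z)^\top(1,z)$ and on $(1,w)^\top(1,w)$, and these two matrices together with $K$ span the symmetric matrices. Differentiating $\log F$ in the two directions gives the critical equations
\[
\tr H=0,\qquad \tr H^{-1}-\tr(HS^2)=0.
\]
Regard the second expression as a polynomial in $S$ over the coordinate ring of invertible traceless symmetric matrices, which is a unique factorization domain. Its quadratic part has rank six at $H=\operatorname{diag}(1,1,1,-3)$, so it is irreducible over the fraction field. The coefficients $H_{11}+H_{22}$ and $H_{11}+H_{33}$ of $S_{12}^2$ and $S_{13}^2$ are coprime, so it is irreducible over the ring. As $z,w,U$ are free parameters, $\mathcal X$ is irreducible of dimension $2+16+14=32$.

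Real data for which $X_2^{-1}X_1$ has four distinct real eigenvalues form a nonempty open subset of $\R^{32}$. For almost all such data the MLE exists. It has non-real $z$, so $U$ is invertible and we obtain a point of $\mathcal X$. These points project onto a Zariski dense subset of $\C^{32}$, so they are Zariski dense in $\mathcal X$. Therefore $P(Y,\Phi(K))=0$ on all of $\mathcal X$.

Now let $Y_1,Y_2,A,B$ have the rows $(e_1,e_2,0,0)$, $(0,e_1,e_2,e_1)$, $(0,0,e_1,e_2)$ and $(0,0,0,e_1)$, respectively, where $e_1=(1,0)$ and $e_2=(0,1)$. Put $Y_3=A+tB/2$ and $Y_4=\mathrm i(A-tB/2)$ with $t\ne0$. Then
\[
F=\det\begin{pmatrix}a&b&0&0\\b&a+c&b&a\\0&b&c&b+ta\\0&a&b+ta&a+2tb\end{pmatrix}
=Q^2+2tbcQ-t^2a^2(a^2+Q).
\]
In particular $(\det U)^2=F(1,z,z^2)=-t^2\ne0$ for every $z$. In the coordinates $a\ne0$ and $b$ on the surface $Q=1$,
\[
\Phi=1+2t(b+b^3)/a-t^2(a^4+a^2).
\]
This function has critical points with
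\[
b=\frac{\mathrm i}{\sqrt3},\qquad t=-\frac{2b}{3a^3(2a^2+1)},\qquad \Phi=1-t^2(5a^4+3a^2).
\]
For generic $a$, the critical value is nonzero and the Hessian is diagonal and nonsingular. By the implicit function theorem, the critical point extends to a holomorphic family in $\mathcal X$ over a neighborhood of the data in $\C^{32}$. The critical value is radical on this neighborhood. By Lemma~\ref{lem:special}, $5a^4+3a^2$ is then a radical function of $t$, which contradicts Lemma~\ref{lem:galois}(a).
\end{proof}

\subsection{Proof of the classification}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:castling} we may assume that $\mathbf m$ is reduced. Section~\ref{sec:symbolic} proves sufficiency in both parts. For necessity, Proposition~\ref{prop:DMW} allows us to assume \eqref{eq:reduced}. We first prove (ii).

Suppose that $m_2=\dots=m_d=2$. If $m_1\ge5$, then $m_1\le2^{d-2}n$, and Lemmas~\ref{lem:small}(a) and~\ref{lem:data} show that the MLE is not radical. If $m_1\le4$ and $d\ge3$, use Lemma~\ref{lem:small}(b) or (c) instead. If $m_1\le4$ and $d=2$, then $n\ge\max(3,m_1)$. By Proposition~\ref{prop:sporadic}, only the cases listed in (ii) remain.

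Otherwise, let $m_1,\dots,m_e$ be the entries that are at least three, so that $e\ge2$, and put $n'=2^{d-e}n$. Then $2m_1\le n'm_2\cdots m_e$ and $(e,n')\ne(2,2)$. Let $r\ge2$ be minimal subject to
\[
2m_1\le n'm_2\cdots m_r,\qquad (r,n')\ne(2,2).
\]
It suffices to find an $n'$-obstruction of format $(m_1,\dots,m_r)$. Indeed, Lemma~\ref{lem:addmode}(i) then adds the modes $r+1,\dots,e$, and Lemma~\ref{lem:data} adds the binary modes.

If $r=2$, then $n'\ge3$. For $m_1=m_2$ use Lemma~\ref{lem:small}(b). For $m_1>m_2$ use Lemma~\ref{lem:cycle}, noting that $\lfloor m_1/m_2\rfloor+2\le\lfloor n'/2\rfloor+2\le n'$.

If $r\ge3$, put $p=m_2\cdots m_{r-1}$ and $q=m_r$. Then $q\le p\le m_1$, where the second inequality is clear for $r=3$ and follows from $2m_1>n'p$ for $r\ge4$. If $m_1=q$, then $r=3$ and $m_1=m_2=m_3$, so Lemma~\ref{lem:small}(b) applies. If $m_1>q$, Lemma~\ref{lem:order} gives an $n'$-obstruction of format $(m_1,q,p)$. Split its third mode into modes of sizes $m_2,\dots,m_{r-1}$. Cells that are collinear after the split were collinear before it, and a uniform table remains uniform. Since the third mode was not scaled, the rescaling and the capacity are unchanged. This proves (ii).

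For (i), it remains to show that the MLEs in Propositions~\ref{prop:22} and~\ref{prop:32} are not rational. If one of them were, then by \eqref{eq:capdet} and Lemma~\ref{lem:special}, $\capa(Y)^M$ would be rational along every polynomial family of data.

In format $(2,2)$, take $Y_1=I$, $Y_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Y_3=\left(\begin{smallmatrix}\tau&0\\0&0\end{smallmatrix}\right)$, with all other observations zero. On $Q=1$ we have $F=(1+\tau^2)a^2+c^2+(2+\tau^2)(1+b^2)-4b^2$. Minimizing gives $\capa(Y)=2(1+\sqrt{1+\tau^2})$, whose fourth power is not rational in $\tau$.

In format $(3,2)$, take the $3$-colorable table with rows $(\tau^2,1)$, $(1,1)$, $(1,1)$ and the data from the proof of Lemma~\ref{lem:data}. By \eqref{eq:envelope} and \eqref{eq:samecap}, the solution $s$ of \eqref{eq:twocol} would be rational in $\tau$. But it satisfies $3s^2+(\tau^2-1)s-3\tau^2=0$, whose discriminant $\tau^4+34\tau^2+1$ is not a square.
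\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
Extend the recurrence in both directions. A castling transform replaces a pair of consecutive terms by one of the two neighboring pairs. By Theorem~\ref{thm:main} and Proposition~\ref{prop:DMW}, the MLE is almost surely unique and radical exactly when such steps lead to one of the pairs in (a)--(c), and it is rational exactly in case (a). It remains to see that reading these sequences backwards gives no new pairs. In cases (b) and (c) the two-sided sequence is symmetric. In case (a) it continues backwards as the sequence starting with $1,n-m$, which is again of type (a) if $m<n$ and leaves the positive integers at once if $m=n$.
\end{proof}

\section{Conclusion and Open Questions}

For $n\ge2$, we have determined all Kronecker covariance models whose unique MLE is rational or expressible by radicals. Every such formula consists of castling transforms followed by a sample covariance matrix or by one of the two computations in Section~\ref{sec:symbolic}. The result agrees with the maximum likelihood degrees computed for $m_2=2$ in \cite[Table 2]{DGM24}: the entries $1$, $3$ and $4$ of that table are exactly the radical cases.

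The case of a single observation is not covered. For $n=1$ a unique MLE can exist nontrivially only when $d\ge3$. Lemma~\ref{lem:castling} still produces closed forms there, but our obstructions use at least two colors, and a classification will need other constructions.

A second problem is to determine the Galois group of the MLE in the unsolvable cases. Lemma~\ref{lem:cycle} produces an alternating group whose degree grows with the dimensions, but it only describes special data. We do not know whether the group for generic data is always the full symmetric group on the conjugates of the MLE.

\end{document}
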